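\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}

\title{Optimal Feedback Transport with Singular Minimizers for Control Systems with Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For control-affine systems, the Benamou-Brenier problem has been shown to agree with its convex density-momentum form, and to have a well-posed closed loop, by excluding singular minimizers. We ask whether regularity of the two marginals can replace this hypothesis. The control cost is quadratic and the marginals are compactly supported. In general the answer is no. For a planar system with drift and two smooth densities, every optimal transport collapses onto a line, and the convex problem has a strictly larger finite value.

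The answer is yes when the dynamics has enough symmetries, which need not preserve the cost. If the symmetries span every direction, the cost is bounded near the supports and the densities are in $W^{2,1}$, then the optimal interpolation has a density at every time and its entropy is a $W^{1,2}$ function of time. For driftless bracket-generating systems of any step $s$ whose symmetries span only the unactuated directions, such as smooth principal connections, we solve the Monge problem and prove uniqueness of closed-loop solutions dominated by the optimal one. Here the source is absolutely continuous, and both marginals need slightly more than $1-1/s$ derivatives in $L^1$ along the symmetries.
\end{abstract}

\section{Introduction}

Let $\mu_0,\mu_T$ be probability measures on a manifold $M$, for instance $\R^d$. The {\it Kantorovich problem} for a cost $c$ is
\[
C_{\rm kan}=\inf_\gamma\int_{M\times M}c(x,y)\,d\gamma(x,y),
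\]
where $\gamma$ ranges over the plans with marginals $\mu_0$ and $\mu_T$. The {\it Monge problem} allows only plans induced by maps. Our costs are generated by a control system
\begin{equation}\label{eq:sys}
\dot\omega=f(\omega,\alpha):=f_0(\omega)+\sum_{i=1}^n\alpha_if_i(\omega)
\end{equation}
and a running cost $L(x,u)=\frac12|u|^2+g(x)$. That is, $c(x,y)$ is the infimum of
\[
J(\omega,\alpha)=\int_0^TL(\omega(t),\alpha(t))\,dt
\]
over the solutions of \eqref{eq:sys} joining $x$ to $y$.

A minimizer is {\it singular} if its control is a critical point of the endpoint map. Singular minimizers can destroy the semiconcavity and the Lipschitz continuity of $c$, on which most of the theory rests. The Monge problem was solved in the Heisenberg group in \cite{AR}, and in \cite{AL,FR} under such regularity of $c$, which covers driftless systems of step two and those without singular minimizers. Badreddine \cite{Ba} treated structures of rank two in dimension four, building on the measure contraction argument of \cite{CH}. Absolute continuity of the interpolating measures was proved in \cite{FJ,FR} using semiconcavity, and quantitative contraction estimates are known without singular minimizers \cite{BaRi} and for analytic structures of step two \cite{BR}. In higher step, the measure contraction property fails already in the Engel group \cite{BoRi}, and a smooth endpoint map may have no regular value at all \cite{LRT}.

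In the dynamical formulation \cite{BB}, one steers $\mu_0$ to $\mu_T$ by a {\it feedback} $u(t,x)$ through
\begin{equation}\label{eq:ce}
\partial_t\mu_t+\nabla\cdot\big(f(\cdot,u(t,\cdot))\,\mu_t\big)=0,
\end{equation}
and considers
\[
C_{BB}=\inf_{\mu,u}\A(\mu,u),\qquad \A(\mu,u)=\int_0^T\!\!\int_ML(x,u(t,x))\,d\mu_t\,dt.
\]
In terms of a density $\rho$ and the momentum $m=u\rho$, the constraint is linear and the action $\iint(|m|^2/2\rho+g\rho)$ is convex. The value $C_{BB}^{conv}$ of this convex problem is the infimum of $\A$ over those solutions for which $\mu_t$ is absolutely continuous for almost every $t$.

Elamvazhuthi \cite{E} proved $C_{BB}=C_{\rm kan}$ on $\R^d$ with no hypothesis on singular minimizers. The two finer conclusions of that paper are the equality $C_{BB}^{conv}=C_{BB}$ and uniqueness for \eqref{eq:ce} under the optimal feedback. For nonlinear systems both are derived from the Monge theory, by excluding singular minimizers \cite[Corollary 3.19, Theorem 3.21]{E}. They are stated for a pair of densities, although the Monge theory makes no use of the density of the target. This suggests our question. {\it Can regularity of both marginals take the place of regularity of the cost?}

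We begin by showing that some structure is needed. Even for smooth densities, an optimal transport can be singular during a whole time interval, and one can have $C_{BB}<C_{BB}^{conv}<\infty$. See Proposition \ref{prop:gap}.

The structure we use is a family of {\it symmetries}, meaning vector fields whose flows send trajectories to trajectories. They need not preserve $L$. We assume that the marginals are compactly supported and that $c$ is bounded near the supports. If the symmetries span the tangent space and the densities are in $W^{2,1}$, then the entropy stays finite along the transport and the convexification is exact. See Theorem \ref{thm:ent}. This covers bracket-generating left-invariant distributions on arbitrary Lie groups, with metrics that need not be invariant, as well as invariant systems with drift that are controllable in time $T/2$.

Finally, we turn to uniqueness, for which homogeneity is not needed. For a driftless bracket-generating system of step $s$ it suffices that the symmetries and the control fields together span the tangent space, that $\mu_0$ has a density, and that the marginals have $L^1$ modulus of continuity $o(r^{1-1/s})$ along the symmetries. Then the optimal plan is unique and given by a map, almost every trajectory is a normal extremal, and the closed loop is well posed. See Theorem \ref{thm:uniq}, which also has a version with drift. This applies to bracket-generating connections with arbitrary smooth coefficients, a class in which minimizers can fail to be normal \cite{Mo} and can branch \cite{MR}. Our closed-loop statement concerns solutions dominated by a multiple of $\mu_t$. This class is smaller than the one in \cite{E}, and it makes the statement independent of the values of the feedback on $\mu_t\,dt$-null sets.

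The proofs start by moving an optimal transport along the symmetries and estimating the duality gap. This is the method of regularity via duality of Brenier \cite{Br} and Santambrogio \cite{Sa2}, applied to mean field planning in \cite{GMST}. Smoothing the continuity equation by group translations appears in \cite{AS}, and our entropy estimate is related to the commutator estimate of \cite{DL}. We use the gap in two ways. A second-order gap bounds the cost saved by the purification step of \cite{E}, and this saving controls the entropy production. A gap smaller than first order forces two optimal trajectories with the same origin to share an initial covector, without any differentiability of the potential in the unactuated directions.

\section{Notation and Assumptions}

Throughout, $M$ is a connected smooth $d$-manifold without boundary, $I=[0,T]$, the fields $f_0,\dots,f_n$ and the function $g\ge0$ are smooth, and controls take values in $\R^n$. The following assumption is always in force.

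\begin{assumption}\label{as:comp}
\textbf{(Completeness)} The fields $f_0,\dots,f_n$ are bounded for some complete Riemannian metric on $M$.
\end{assumption}

On $\R^d$, the metric $|dx|^2/(1+|x|^2)$ shows that this includes the growth condition of \cite{E}. The assumption implies that trajectories which meet a given compact set, and whose controls are bounded in $L^2$, exist on $I$ and remain in a compact set. Densities, divergences and Sobolev norms refer to this metric. We write $\|\cdot\|$ for the total variation norm. We set $\Ent(\mu)=\int\rho\log\rho\,dx$ if $\mu=\rho\,dx$, and $\Ent(\mu)=+\infty$ if $\mu$ has no density.

Let $\Omega\simeq M\times L^2(I;\R^n)$ be the space of pairs $w=(\omega,\alpha)$ solving \eqref{eq:sys}, and let $e_t(w)=\omega(t)$. A {\it lift} is a measure $\eta\in\mathcal P(\Omega)$ with $(e_0)_\#\eta=\mu_0$ and $(e_T)_\#\eta=\mu_T$. It is {\it optimal} if it minimizes $\int J\,d\eta$. A {\it solution} $(\mu,u)$ of \eqref{eq:ce} consists of a narrowly continuous curve of probability measures and a Borel feedback with $\A(\mu,u)<\infty$, satisfying \eqref{eq:ce} against test functions in $C^1_c(I\times M)$.

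A pair $(\omega,\alpha)$ is a {\it normal extremal} if $\alpha_i=\langle p,f_i(\omega)\rangle$ for some integral curve $(\omega,p)$ of the Hamiltonian
\[
H(x,p)=\langle p,f_0(x)\rangle+\frac12\sum_{i=1}^n\langle p,f_i(x)\rangle^2-g(x).
\]

\begin{assumption}\label{as:bdd}
\textbf{(Bounded cost)} The supports of $\mu_0,\mu_T$ have compact neighborhoods $K_0,K_T$ with $B:=\sup_{K_0\times K_T}c<\infty$.
\end{assumption}

Under this assumption, $K$ denotes a compact set containing all trajectories that start in $K_0$ and have $J\le B$.

\begin{assumption}\label{as:sr}
\textbf{(Driftless bracket-generating system)} We have $f_0=0$, and the iterated Lie brackets of $f_1,\dots,f_n$ span every tangent space.
\end{assumption}

In that case $d_{SR}$ denotes the sub-Riemannian distance, which is finite and continuous. The system has {\it step at most $s$} on a set if brackets of length at most $s$ span there. On a compact set of this kind, $d_{SR}\le C\,{\rm dist}^{1/s}$ \cite{NSW}.

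\begin{definition}\label{def:sym}
A smooth time-dependent vector field $Y(t,x)$ is a \textbf{symmetry} if there are smooth functions $\kappa_{il}(t,x)$ with
\[
[Y,f_0]-\partial_tY=\sum_{l=1}^n\kappa_{0l}f_l,\qquad [Y,f_i]=\sum_{l=1}^n\kappa_{il}f_l\quad(1\le i\le n),
\]
where $[Y,f]=Df\,Y-DY\,f$.
\end{definition}

The definition does not involve $g$. It is unchanged if $f_1,\dots,f_n$ are replaced by other generators of the same $C^\infty(M)$-module, so it does not involve the metric on the control directions either. Right-invariant fields are symmetries of left-invariant systems, and the fields $e^{tA}\xi$ are symmetries of linear systems with drift $Ax$.

\section{Analysis}

\subsection{Lifts, Potentials and Symmetries}

We first recall how the static and dynamic problems are related.

\begin{proposition}\label{prop:known}
\textbf{(Lifts and feedbacks)}
\begin{enumerate}
\item Let $\eta\in\mathcal P(\Omega)$ with $\int J\,d\eta<\infty$. Put $\mu_t=(e_t)_\#\eta$ and $\bar u(t,x)=\E_\eta[\alpha(t)\mid\omega(t)=x]$. Then $(\mu,\bar u)$ is a solution, and
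\begin{equation}\label{eq:pur}
\A(\mu,\bar u)=\int J\,d\eta-\frac12\E_\eta\int_I|\alpha(t)-\bar u(t,\omega(t))|^2dt.
\end{equation}
\item For every solution $(\mu,u)$ there is $\eta\in\mathcal P(\Omega)$ with $(e_t)_\#\eta=\mu_t$ for all $t$, concentrated on pairs with $\alpha(t)=u(t,\omega(t))$ a.e. In particular $\int J\,d\eta=\A(\mu,u)$.
\item The cost $c$ is lower semicontinuous. If $C_{\rm kan}<\infty$, then $C_{\rm kan}=C_{BB}=\inf_{\rm lifts}\int J\,d\eta$, the three infima are attained, and every optimal plan is the image of an optimal lift under $(e_0,e_T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 2 is the superposition principle \cite[Theorem 8.2.1]{AGS}, applied after a closed isometric embedding of $M$ in a Euclidean space \cite{Mu}. On $\R^d$, parts 1 and 3 are \cite[Propositions 3.1, 3.4, 3.5, 3.7 and Theorem 3.10]{E}, with the Pythagorean identity in place of Jensen's inequality. They follow from part 2, the chain rule, the direct method and measurable selection. These steps apply on $M$ by the compactness noted after Assumption \ref{as:comp}.
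\end{proof}

\begin{lemma}\label{lem:pot}
\textbf{(Potentials)} Under Assumption \ref{as:bdd} there are Borel functions $\varphi:K_0\to[-B,B]$ and $\psi:K_T\to[-B,B]$ such that
\begin{equation}\label{eq:dual}
\psi(y)-\varphi(x)\le c(x,y)\ \text{ on }K_0\times K_T,\qquad \int\psi\,d\mu_T-\int\varphi\,d\mu_0=C_{\rm kan}.
\end{equation}
Under Assumption \ref{as:sr}, $c$ is bounded on all compact sets, and $\varphi,\psi$ can be taken Lipschitz for $d_{SR}$.
\end{lemma}

\begin{proof}
For a bounded nonnegative Borel cost there are Borel functions $\varphi>-\infty$ and $\psi<\infty$ satisfying the inequality everywhere, with equality almost everywhere for an optimal plan \cite[Theorem 2]{BS}. Normalize $\varphi(x_0)=0$ at a point $(x_0,y_0)$ of equality. Then $\psi\le B$ and $\varphi\ge-B$ everywhere, and $\varphi(x)\le\psi(y)$ at points of equality. So $\min(\varphi,B)$ and $\max(\psi,-B)$ satisfy \eqref{eq:dual}.

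Under Assumption \ref{as:sr}, $c$ is locally bounded because $d_{SR}$ is. If $\delta=d_{SR}(x',x)\le T/2$, travel from $x'$ to $x$ at unit speed, and then run a minimizer from $x$ to $y$ in time $T-\delta$. On compact sets this gives $c(x',y)\le C\delta+\frac{T}{T-\delta}c(x,y)$. Since $c$ is symmetric, it is $d_{SR}$-Lipschitz on compact sets. For a continuous cost on compact sets, the potentials can be taken to be $c$-transforms of each other \cite[Chapter 1]{Sa1}, and they inherit the Lipschitz bound. The same normalization bounds them by $B$.
\end{proof}

By \eqref{eq:dual}, every optimal lift is concentrated on pairs with
\begin{equation}\label{eq:cal}
J(w)=\psi(\omega(T))-\varphi(\omega(0))\le B.
\end{equation}

Now let $Y_1,\dots,Y_k$ be symmetries. Extend each of them to $M\times\R^n$ by
\[
\tilde Y=Y-\sum_{l=1}^n\Big(\kappa_{0l}+\sum_{i=1}^nu_i\kappa_{il}\Big)\partial_{u_l},
\]
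and, with $t$ frozen, put
\[
\Theta_t^\xi=e^{\xi_1\tilde Y_1(t)}\circ\dots\circ e^{\xi_k\tilde Y_k(t)}.
\]
Over a given compact subset of $M$, this map is defined for small $\xi\in\R^k$ and is affine in $u$. It covers a local diffeomorphism of $M$, also denoted $\Theta_t^\xi$. We write $\Theta^\xi w$ for the curve $t\mapsto\Theta_t^\xi(\omega(t),\alpha(t))$.

\begin{lemma}\label{lem:sym}
\textbf{(Action on trajectories)} Let $w$ range over pairs with $\omega$ in a compact set and $\alpha$ bounded in $L^2$. For small $\xi$, both $\Theta^\xi w$ and $(\Theta^\xi)^{-1}w$ belong to $\Omega$. There is a bounded function $\lambda(w)\in\R^k$ such that, uniformly in $w$,
\begin{equation}\label{eq:Jexp}
J\big((\Theta^\xi)^{\pm1}w\big)=J(w)\pm\lambda(w)\cdot\xi+O(|\xi|^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $(\omega_\tau,\alpha_\tau)$ be the image of $w$ under $e^{\tau\tilde Y}$. Fix a time at which \eqref{eq:sys} holds, and put $R_\tau=\partial_t\omega_\tau-f(\omega_\tau,\alpha_\tau)$. In a chart,
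\[
\partial_\tau R_\tau=DY\,R_\tau+\partial_tY-[Y,f(\cdot,\alpha_\tau)]-\sum_l(\partial_\tau\alpha_{\tau,l})f_l=DY\,R_\tau .
\]
Since $R_0=0$, we get $R_\tau=0$. This proves the first claim. The functions $L\circ(\Theta^\xi_t)^{\pm1}$ are quadratic polynomials in $u$ with coefficients smooth in $(t,x,\xi)$, and their $\xi_j$-derivatives at $0$ are $\pm\tilde Y_jL$. Taylor's formula gives \eqref{eq:Jexp}.
\end{proof}

\subsection{Convexification in the Presence of Singular Minimizers}

The equality $C_{BB}^{conv}=C_{BB}$ is obtained in \cite[Theorem 3.17]{E} under the hypothesis that some optimal curve has a density at almost every time. Smoothness of the marginals implies neither the hypothesis nor the conclusion.

\begin{proposition}\label{prop:gap}
\textbf{(Collapse and a finite gap)} Let $T=7$, $g=0$ and $R\ge3$. There are a single-input system on $\R^2$ with smooth bounded fields, controllable in free time, and smooth compactly supported densities such that
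\[
C_{BB}\le1<\tfrac27(R-1)^2\le C_{BB}^{conv}<\infty.
\]
Every optimal curve $\mu_t$ is concentrated on a line for $2<t<4$.
\end{proposition}

\begin{proof}
Consider the closed set
\[
Z=\{x_1=0\}\cup\{x_1\ge R\}\cup\{x_1\ge-1,\ x_2\notin(2,5)\}.
\]
Choose a smooth $\sigma:\R^2\to[-1,1]$ that equals $1$ exactly on $Z$ and equals $-1$ on $\{x_1\le-2\}$. The system is $\dot x_1=\alpha$, $\dot x_2=\sigma(x)$. It is controllable in free time, since one can descend along $\{x_1=-2\}$ and ascend along $\{x_1=0\}$ as far as one likes. Let $\mu_0$ have a smooth density supported in $[-1,1]\times[0,1]$, and let $\mu_T$ be its translate by $(0,7)$.

Under any lift, the mean increase of $x_2$ is $T$. As $\sigma\le1$, almost every trajectory stays in $Z$ and has $x_2(t)=x_2(0)+t$. On the time interval $(2,4)$, such a trajectory satisfies either $x_1\equiv0$ or $x_1\ge R$ throughout. In the second case $\int|\alpha|\ge2(R-1)$, so $J\ge\frac27(R-1)^2>1$.

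On the other hand, points $x,y$ of the two supports with $y_2=x_2+7$ can be joined at cost at most $1$. Bring the first coordinate linearly to $0$ during $[0,1]$, and linearly to $y_1$ during $[6,7]$. Hence $C_{BB}\le1$, and optimal lifts use only the first kind of trajectory. A curve with a density at almost every time uses only the second kind, by Proposition \ref{prop:known}(2). Such a curve exists: the control equal to $R+1$ on $[0,1]$, to $0$ on $(1,6)$ and to $-(R+1)$ on $[6,7]$ translates $\mu_0$ rigidly onto $\mu_T$.
\end{proof}

In this example $T$ is the least time in which the transport is possible, and Assumption \ref{as:bdd} fails. The next theorem excludes collapse without any information on the minimizers.

\begin{theorem}\label{thm:ent}
\textbf{(Entropy bound and exact convexification)} Suppose that Assumption \ref{as:bdd} holds and that there are symmetries $Y_1,\dots,Y_k$ spanning $T_xM$ at every $(t,x)$. Let $\mu_0,\mu_T$ have densities $\rho_0,\rho_T\in W^{2,1}(M)$, and let $(\mu,u)$ be an optimal solution. Then $\mu_t$ is absolutely continuous for every $t\in I$, the function $t\mapsto\Ent(\mu_t)$ is in $W^{1,2}(0,T)$, and
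\begin{equation}\label{eq:ent}
\int_0^T\Big|\frac{d}{dt}\Ent(\mu_t)\Big|^2dt\le CN,\qquad N=1+\|\rho_0\|_{W^{2,1}}+\|\rho_T\|_{W^{2,1}}.
\end{equation}
The constant $C$ depends on the marginals only through $K_0$ and $K_T$. In particular $C_{BB}^{conv}=C_{BB}$, and the convex problem has a minimizer.
\end{theorem}

\begin{proof}
Let $\eta$ be the optimal lift given by Proposition \ref{prop:known}(2). Fix an even probability density $\chi$ on $\R^k$ that is the square of a function in $C_c^\infty$, so that $\int_{\{\chi>0\}}|\nabla\chi|^2/\chi<\infty$. Let $(w,\xi)$ have law $\eta\otimes\chi\,d\xi$. For small $\varepsilon>0$ put
\[
(X_t,U_t)=\Theta_t^{\varepsilon\xi}(\omega(t),\alpha(t)),\qquad \mu_t^\varepsilon={\rm law}(X_t),\qquad \bar u(t,x)=\E[U_t\mid X_t=x].
\]
By Lemma \ref{lem:sym} and Proposition \ref{prop:known}(1), $(\mu^\varepsilon,\bar u)$ is a solution.

{\it Step 1: purification saves only $O(\varepsilon^2)$.} Since $\E\xi=0$, \eqref{eq:Jexp} gives $\E J(X,U)\le C_{\rm kan}+C\varepsilon^2$. For smooth $\rho_0$, the map $\theta\mapsto(\Theta_0^\theta)_\#\mu_0\in L^1$ has second derivatives bounded by $C\|\rho_0\|_{W^{2,1}}$. Using $\E\xi=0$ again,
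\[
\|\mu_0^\varepsilon-\mu_0\|\le C\varepsilon^2\|\rho_0\|_{W^{2,1}}.
\]
This extends to $\rho_0\in W^{2,1}$ by approximation, and the same holds at time $T$. For small $\varepsilon$ the measures $\mu_0^\varepsilon,\mu_T^\varepsilon$ are supported in $K_0,K_T$. So Proposition \ref{prop:known}(2) and \eqref{eq:dual} give
\[
\A(\mu^\varepsilon,\bar u)\ge\int\psi\,d\mu_T^\varepsilon-\int\varphi\,d\mu_0^\varepsilon\ge C_{\rm kan}-CN\varepsilon^2.
\]
By \eqref{eq:pur}, $\E\int_I|U_t-\bar u(t,X_t)|^2dt\le CN\varepsilon^2$. As $|U_t-\alpha(t)|\le C\varepsilon(1+|\alpha(t)|)$, we obtain
\begin{equation}\label{eq:var}
\E\int_I|\alpha(t)-\bar u(t,X_t)|^2dt\le CN\varepsilon^2.
\end{equation}

{\it Step 2: integration by parts in $\xi$.} For $(t,x)\in I\times K$, the map $\theta\mapsto\Theta_t^\theta x$ is a submersion on a fixed ball about $0$. A submersion sends smooth compactly supported densities to smooth densities, with smooth dependence on parameters. Hence $\mu_t^\varepsilon$ and $\bar u\mu_t^\varepsilon$ have densities $\rho$ and $\bar u\rho$ that are smooth in $x$ and supported in a fixed compact set. Their $C^2$ norms are at most $C_\varepsilon$ and $C_\varepsilon(1+\E|\alpha(t)|)$, respectively.

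For $0\le i\le n$, choose a smooth $a_i(t,x,\theta)\in\R^k$ with $D_\theta(\Theta_t^\theta x)\,a_i=f_i(\Theta_t^\theta x)$, and set
\[
S^i_t=-\frac{\dv_\xi\big(\chi(\xi)\,a_i(t,\omega(t),\varepsilon\xi)\big)}{\varepsilon\,\chi(\xi)}.
\]
Then
\begin{equation}\label{eq:score}
\E[S_t^i\mid w]=0,\qquad \E|S_t^i|^2\le C\varepsilon^{-2}.
\end{equation}
Integrating by parts in $\xi$ gives $\E[(f_i\phi)(X_t)]=\E[\phi(X_t)S_t^i]$ for $\phi\in C^1(M)$, where $f_i\phi$ is the derivative of $\phi$ along $f_i$. This means that
\begin{equation}\label{eq:logder}
\frac{f_i\rho}{\rho}(X_t)=-\E[S_t^i\mid X_t]-\dv f_i(X_t).
\end{equation}

{\it Step 3: entropy production.} Put $\bar u_0=\alpha_0=1$ and $\beta_\delta(z)=(z+\delta)\log(z+\delta)-\delta\log\delta$. By the continuity equation and the regularity from Step 2, $t\mapsto\int\beta_\delta(\rho)\,dx$ is absolutely continuous, with derivative
\[
\sum_{i=0}^n\int\frac{\rho}{\rho+\delta}\,\bar u_i\,f_i\rho\,dx.
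\]
By \eqref{eq:score}, \eqref{eq:logder} and the Cauchy-Schwarz inequality, $\bar u_i\,f_i\rho$ is integrable over $\{\rho>0\}\subset I\times M$. So we may let $\delta\to0$. The first identity in \eqref{eq:score} gives $\E[\alpha_i(t)S_t^i]=0$, and therefore
\[
\frac{d}{dt}\Ent(\mu_t^\varepsilon)=\sum_{i=1}^n\E\big[(\alpha_i(t)-\bar u_i(t,X_t))S_t^i\big]-\sum_{i=0}^n\E\big[\bar u_i(t,X_t)\dv f_i(X_t)\big].
\]
In the first sum, the powers of $\varepsilon$ in \eqref{eq:var} and \eqref{eq:score} cancel. The second sum is bounded in $L^2(I)$ because $\E J(X,U)$ is bounded. Thus \eqref{eq:ent} holds for $\mu^\varepsilon$, uniformly in $\varepsilon$.

{\it Step 4: the limit.} On probability measures supported in a fixed compact set, $\Ent$ is convex and narrowly lower semicontinuous. The Jacobian of $\Theta_t^\theta$ is $1+O(|\theta|)$, so convexity gives $\Ent(\mu_t^\varepsilon)\le\Ent(\mu_t)+C\varepsilon$. Hence $\Ent(\mu_t^\varepsilon)\to\Ent(\mu_t)$ for every $t$. By the Sobolev embedding, $\Ent(\mu_0)$ is finite. The functions $t\mapsto\Ent(\mu_t^\varepsilon)$ are therefore bounded in $W^{1,2}(0,T)$, and their limit is finite everywhere and satisfies \eqref{eq:ent}.
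\end{proof}

\begin{corollary}\label{cor:lie}
\textbf{(Lie groups)} Let $M$ be a Lie group. Suppose that either
\begin{enumerate}
\item $f_0=0$, and $f_1,\dots,f_n$ are fields, not necessarily invariant, that span a bracket-generating left-invariant distribution at every point, or
\item $f_0,\dots,f_n$ are left-invariant, and any two points can be joined in time exactly $T/2$.
\end{enumerate}
Then the conclusions of Theorem \ref{thm:ent} hold for all compactly supported probability densities in $W^{2,1}$.
\end{corollary}

\begin{proof}
A basis of right-invariant fields gives spanning symmetries. In the first case Assumption \ref{as:bdd} follows from Lemma \ref{lem:pot}. In the second, let $\mathcal E(z)$ be the least value of $\frac12\|\alpha\|_{L^2}^2$ needed to reach $z$ from the identity in time $T/2$. It is finite and lower semicontinuous, so by Baire's theorem it is bounded on a nonempty open set $O$. If $x^{-1}y\in zO$, then $x$ can be joined to $y$ in time $T$ with energy at most $\mathcal E(z)+\sup_O\mathcal E$. Finitely many sets $zO$ cover $K_0^{-1}K_T$. The resulting trajectories stay in a compact set, on which $g$ is bounded.
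\end{proof}

The corollary includes the Engel group and the other Carnot groups shown in \cite{BoRi} to violate every measure contraction property.

\subsection{Optimal Maps and Uniqueness for the Closed Loop}

For uniqueness we need fewer symmetries and less regularity. Given symmetries $Y_1,\dots,Y_k$, we measure the regularity of the marginals along them by
\[
\varpi(r)=\max_{t\in\{0,T\}}\ \max_{1\le j\le k}\ \sup_{|\tau|\le r}\big\|(e^{\tau Y_j(t)})_\#\mu_t-\mu_t\big\|.
\]
For densities of bounded variation, $\varpi(r)=O(r)$.

\begin{theorem}\label{thm:uniq}
\textbf{(Optimal map and closed-loop uniqueness)} Let $\mu_0,\mu_T$ be compactly supported, let $\mu_0$ be absolutely continuous, and let $Y_1,\dots,Y_k$ be symmetries. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] Assumption \ref{as:sr} holds, with step at most $s$ on the two supports. The vectors $Y_j(0,x)$ and $f_i(x)$ together span $T_xM$ for $\mu_0$-a.e.\ $x$, and $\varpi(r)=o(r^{1-1/s})$ as $r\to0$.
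\item[(b)] Assumption \ref{as:bdd} holds, and the drift is arbitrary. The vectors $Y_j(0,x)$ span $T_xM$ for $\mu_0$-a.e.\ $x$, and both marginals have densities in $W^{1,1}$.
\end{itemize}
Then:
\begin{enumerate}
\item There is exactly one optimal lift. It has the form $\eta=W_\#\mu_0$, where $W(x)$ is a normal extremal starting at $x$. In particular, the optimal plan is unique and is induced by the map $e_T\circ W$.
\item The optimal solution $(\mu,u)$ is unique, with $u$ determined $\mu_t\,dt$-almost everywhere.
\item For every $\vartheta\in L^\infty(\mu_0)$, equation \eqref{eq:ce} with this feedback has exactly one narrowly continuous signed solution $\nu$ such that $\nu_0=\vartheta\mu_0$ and $|\nu_t|\le C\mu_t$ for some $C$ and all $t$.
\end{enumerate}
\end{theorem}

Case (b) contains the setting of Theorem \ref{thm:ent}. In case (a) the target need not have a density, and we choose $K_0,K_T$ so that the step is at most $s$ on them.

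The proof needs two lemmas. Assume the hypotheses of the theorem, and fix an optimal lift $\eta$ and the potentials of Lemma \ref{lem:pot}. We use the continuity of translations in the following form. If $h$ is bounded and Borel, and $G^\theta$ is a smooth family of local diffeomorphisms with $G^0={\rm id}$, then
\begin{equation}\label{eq:ct}
h\circ G^\theta\to h\quad\text{in }L^1(\nu)\text{ as }\theta\to0
\end{equation}
for every finite absolutely continuous $\nu$ with compact support in the interior of the domain of $h$. For small $\xi$, define the duality gap
\[
\Delta(w,\xi)=J(\Theta^\xi w)+\varphi(\Theta_0^\xi\omega(0))-\psi(\Theta_T^\xi\omega(T))\ge0.
\]

\begin{lemma}\label{lem:gap}
\textbf{(Small duality gap)} We have $\int\Delta(w,\xi)\,d\eta(w)=o(|\xi|)$ as $\xi\to0$.
\end{lemma}

\begin{proof}
Let $\Delta'\ge0$ be the same quantity with $(\Theta^\xi)^{-1}$ in place of $\Theta^\xi$. By \eqref{eq:cal} and \eqref{eq:Jexp},
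\[
\int(\Delta+\Delta')\,d\eta=Q_0-Q_T+O(|\xi|^2).
\]
Here, with $\Theta=\Theta_0^\xi$,
\[
Q_0=\int(\varphi\circ\Theta+\varphi\circ\Theta^{-1}-2\varphi)\,d\mu_0=\int(\varphi-\varphi\circ\Theta^{-1})\,d(\Theta_\#\mu_0-\mu_0),
\]
and $Q_T$ is formed in the same way from $\psi$, $\Theta_T^\xi$ and $\mu_T$.

In case (a) the last integrand is $O(|\xi|^{1/s})$, and $\|\Theta_\#\mu_0-\mu_0\|\le k\varpi(|\xi|)$ by the triangle inequality. In case (b),
\[
\Theta_\#\mu_0-\mu_0=-\sum_j\xi_j\dv(\rho_0Y_j(0))+o(|\xi|)\quad\text{in }L^1,
\]
and we apply \eqref{eq:ct} with $\nu=|\dv(\rho_0Y_j(0))|\,dx$. In both cases $Q_0=o(|\xi|)$, and likewise $Q_T=o(|\xi|)$.
\end{proof}

Put $l=n$ in case (a) and $l=0$ in case (b). For $b\in\R^l$ let $F^b=e^{b_1f_1}\circ\dots\circ e^{b_lf_l}$, which is the identity if $l=0$. By Lemma \ref{lem:pot}, for $z$ near $\supp\mu_0$ and small $b$,
\begin{equation}\label{eq:lip}
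|\varphi(F^bz)-\varphi(z)|\le\Lambda|b|.
\end{equation}
For $1\le i\le l$, the function $q_i(z)=\limsup_{j\to\infty}j\,(\varphi(e^{f_i/j}z)-\varphi(z))$ is therefore bounded and Borel, and $\varphi(e^{\tau f_i}z)-\varphi(z)=\int_0^\tau q_i(e^{\tau'f_i}z)\,d\tau'$.

Write $x=\omega(0)$, and consider the following countably many functions of $(w,\xi)$:
\begin{align}
&r^{-1}\Delta(w,r\xi),\label{eq:g1}\\
&\varphi(\Theta_0^{r\xi}x)-\varphi(x),\label{eq:g2}\\
&r^{-1}\big[\varphi(F^{rb}\Theta_0^{r\xi}x)-\varphi(\Theta_0^{r\xi}x)\big]-b\cdot q(x),\qquad b\in\mathbb Q^l.\label{eq:g3}
\end{align}
As $r\to0$, each tends to $0$ in $L^1(\eta)$, uniformly for bounded $\xi$. For \eqref{eq:g1} this is Lemma \ref{lem:gap}, and for the others it is \eqref{eq:ct} applied to $\varphi$ and to the $q_i$. By Fubini's theorem and a diagonal argument, there is a sequence $r\downarrow0$ along which, for $\eta$-a.e.\ $w$, all of them tend to $0$ in $L^1_{\rm loc}(\R^k)$. From now on $r$ belongs to this sequence.

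Call $w$ {\it good} if these limits hold, its endpoints lie in the two supports, and the spanning condition holds at $x$. Almost every pair is good. For a probability density $\chi\in C_c^\infty(\R^k)$, set
\[
P_r(\chi,z)=\int\chi(\xi)\,\varphi(\Theta_0^{r\xi}z)\,d\xi.
\]
The next lemma replaces differentiability of $\varphi$. Up to a linear term, moving the point has the same effect as translating the kernel.

\begin{lemma}\label{lem:shift}
\textbf{(Shifting the kernel)} Let $x$ be the initial point of a good pair. In a chart, let $x_r=x+rh+O(r^2)$, where $h=\sum_{j=1}^ka_jY_j(0,x)+\sum_{i=1}^lb_if_i(x)$. Then
\[
P_r(\chi,x_r)=P_r(\chi(\cdot-a),x)+r\,b\cdot q(x)+o(r).
\]
\end{lemma}

\begin{proof}
Let $\mathsf Y$ and $\mathsf F$ be the matrices with columns $Y_j(0,x)$ and $f_i(x)$, $1\le i\le l$. By the spanning condition there are matrices $R_1,R_2$ with $\mathsf YR_1+\mathsf FR_2={\rm Id}$. By the implicit function theorem, the equation
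\[
F^{\beta+R_2y}\,F^{\beta'}\,\Theta_0^{\theta+\theta'+R_1y}(x)=\Theta_0^\theta(x+z)
\]
has a smooth solution $y(\theta,\theta',\beta,\beta',z)\in\R^d$ near the origin, with $y(0)=0$. Its linear part is $z-\mathsf Y\theta'-\mathsf F(\beta+\beta')$, which does not involve $\theta$.

Fix $b'\in\mathbb Q^l$ and substitute
\[
(\theta,\theta',\beta,\beta',z)=(r\xi,\ ra,\ r(b-b'),\ rb',\ x_r-x).
\]
The linear part becomes $x_r-x-rh$. Hence $y$ and $D_\xi y$ are $O(r^2)$ on a ball containing $\supp\chi$ in its interior. We obtain
\[
\Theta_0^{r\xi}x_r=F^{r(b-b')+O(r^2)}F^{rb'}\Theta_0^{r\xi'}x,
\]
where $\xi'=\xi+a+R_1y/r$ differs from $\xi+a$ by $O(r)$ in $C^1$. The image of $\chi\,d\xi$ under $\xi\mapsto\xi'$ therefore has a density $\chi_r$, with uniformly bounded support, such that $\|\chi_r-\chi(\cdot-a)\|_\infty=O(r)$. By \eqref{eq:lip} and \eqref{eq:g3},
\[
|P_r(\chi,x_r)-P_r(\chi_r,x)-r\,b'\cdot q(x)|\le\Lambda r|b-b'|+o(r).
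\]
Both kernels have mass one, so by \eqref{eq:g2},
\[
P_r(\chi_r,x)-P_r(\chi(\cdot-a),x)=\int\big(\chi_r(\xi)-\chi(\xi-a)\big)\big(\varphi(\Theta_0^{r\xi}x)-\varphi(x)\big)d\xi=o(r).
\]
Divide by $r$, let $r\to0$, and then let $b'\to b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniq}]
{\it Step 1: varying one trajectory.} Let $w=(\omega,\alpha)$ be good, with $x=\omega(0)$, and let $v\in L^2(I;\R^n)$. Let $w_r=(\omega_r,\alpha+rv)$ be the pair with $\omega_r(T)=\omega(T)$. The first variation $\zeta=\partial_r\omega_r|_{r=0}$ solves, in charts,
\[
\dot\zeta=D_xf(\omega,\alpha)\zeta+\sum_iv_if_i(\omega),\qquad\zeta(T)=0.
\]
Define the linear maps
\[
h_w(v)=\zeta(0),\qquad \ell_w(v)=\int_I\big(\alpha\cdot v+dg(\zeta)\big)dt.
\]
Then $\omega_r(0)=x+rh_w(v)+O(r^2)$ and $J(w_r)=J(w)+r\ell_w(v)+O(r^2)$. The function $L\circ\Theta_t^\theta-L$ is a quadratic polynomial in $u$ whose coefficients are $O(|\theta|)$ in $C^1_x$. So, uniformly for bounded $\xi$,
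\[
J(\Theta^{r\xi}w_r)=J(\Theta^{r\xi}w)+r\ell_w(v)+O(r^2).
\]
The pairs $\Theta^{r\xi}w_r$ and $\Theta^{r\xi}w$ have the same endpoint. Applying \eqref{eq:dual} to the first and the definition of $\Delta$ to the second gives
\[
\varphi(\Theta_0^{r\xi}x)-\varphi(\Theta_0^{r\xi}\omega_r(0))\le r\ell_w(v)+\Delta(w,r\xi)+O(r^2).
\]
Integrate against $\chi$, and use \eqref{eq:g1} and Lemma \ref{lem:shift}. Whenever $h_w(v)=\mathsf Ya+\mathsf Fb$, we get
\begin{equation}\label{eq:key}
P_r(\chi,x)-P_r(\chi(\cdot-a),x)\le r\big(\ell_w(v)+b\cdot q(x)\big)+o(r).
\end{equation}

{\it Step 2: a common covector.} Let $w_1,w_2$ be good pairs, possibly equal, with the same initial point $x$. Suppose that $h_{w_1}(v_1)+h_{w_2}(v_2)=0$, and write $h_{w_1}(v_1)=\mathsf Ya+\mathsf Fb$. Apply \eqref{eq:key} to $(w_1,v_1,a,b,\chi)$ and to $(w_2,v_2,-a,-b,\chi(\cdot-a))$. The two left sides cancel, so $\ell_{w_1}(v_1)+\ell_{w_2}(v_2)\ge0$. Changing the signs of $v_1,v_2$ gives equality.

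Thus the functional $(v_1,v_2)\mapsto\ell_{w_1}(v_1)+\ell_{w_2}(v_2)$ vanishes on the kernel of $(v_1,v_2)\mapsto h_{w_1}(v_1)+h_{w_2}(v_2)$. It follows that there is a single $p_0\in T_x^*M$ with
\begin{equation}\label{eq:mult}
\ell_w(v)+\langle p_0,h_w(v)\rangle=0\qquad\text{for all $v$ and for $w=w_1,w_2$}.
\end{equation}
Along either pair, solve the adjoint equation $\dot p=-D_xf(\omega,\alpha)^*p+dg(\omega)$ with $p(0)=p_0$. Then $\frac{d}{dt}\langle p,\zeta\rangle=dg(\zeta)+\sum_iv_i\langle p,f_i\rangle$, and \eqref{eq:mult} becomes
\[
\int_I\sum_iv_i\big(\alpha_i-\langle p,f_i(\omega)\rangle\big)dt=0\qquad\text{for all }v.
\]
So $\alpha_i=\langle p,f_i(\omega)\rangle$, and $(\omega,p)$ is the integral curve of $H$ starting at $(x,p_0)$. Hence $w_1=w_2$, and this pair is a normal extremal.

{\it Step 3: uniqueness of the optimum.} By Step 2, $e_0$ is injective on a Borel set of full $\eta$-measure. So $\eta=W_\#\mu_0$ for a Borel map $W$. If $\eta'$ is another optimal lift, the same conclusion holds for $(\eta+\eta')/2$. Then $\eta$ and $\eta'$ lie on a common graph over $\mu_0$, and they coincide. Together with Proposition \ref{prop:known}(3), this proves part 1. By Proposition \ref{prop:known}(2), every optimal solution satisfies $\mu_t=(e_t)_\#\eta$ and $u(t,\omega(t))=\alpha(t)$ for $dt\otimes\eta$-a.e.\ $(t,w)$. This proves part 2.

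{\it Step 4: the closed loop.} The curve $(e_t\circ W)_\#(\vartheta\mu_0)$ is a solution of the required kind. For uniqueness we may assume, by linearity and scaling, that $\nu_0=0$ and $|\nu_t|\le\mu_t$. All supports lie in $K$, so $\nu_t(M)=0$. Hence $\mu\pm\nu$ are probability solutions with feedback $u$, both starting at $\mu_0$. Let $\eta^\pm$ be given by Proposition \ref{prop:known}(2). Their average is a lift of cost $\A(\mu,u)$, so it equals $\eta$. Thus $\eta^+$ and $\eta^-$ lie on the graph of $W$ and have the same initial law. They are therefore equal, and $\nu=0$.
\end{proof}

We end with the main class covered by case (a). Its members need not be homogeneous or analytic, and the corank and the step are unrestricted.

\begin{corollary}\label{cor:con}
\textbf{(Principal connections)} Let $M$ be the total space of a principal bundle, and let $f_0=0$. Let $f_1,\dots,f_n$ satisfy Assumption \ref{as:comp} and span, at every point, the horizontal distribution of a bracket-generating smooth connection. Then the conclusions of Theorem \ref{thm:uniq} hold for all compactly supported probability densities whose derivatives along the fundamental vector fields are finite measures. If the step is at most $s$ on the supports, it suffices that $\varpi(r)=o(r^{1-1/s})$ along these fields.
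\end{corollary}

\begin{proof}
The fundamental vector fields preserve the horizontal distribution, so they are symmetries. They span the vertical spaces. If the derivatives of the densities along them are finite measures, then $\varpi(r)=O(r)$, and the step is bounded on compact sets. So case (a) applies.
\end{proof}

For example, on $\R^n\times\R^k$ consider any bracket-generating system
\[
\dot x=\alpha,\qquad\dot z=A(x)\alpha,
\]
with $A$ a smooth matrix-valued function. Assumption \ref{as:comp} holds for the complete metric $|dx|^2+|dz-A(x)dx|^2$. The corollary then applies, for instance, to the uniform distributions on any two compact sets of positive volume whose $z$-sections are convex, however irregularly these sections depend on $x$.

We do not know whether the interpolating measures always have densities in the setting of Corollary \ref{cor:con}, or whether the symmetries can be dispensed with for driftless bracket-generating systems and smooth densities.

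\begin{thebibliography}{99}
\bibitem{AL} A. Agrachev and P. Lee. Optimal transportation under nonholonomic constraints. {\it Trans. Amer. Math. Soc.} 361, 2009.
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{AR} L. Ambrosio and S. Rigot. Optimal mass transportation in the Heisenberg group. {\it J. Funct. Anal.} 208, 2004.
\bibitem{AS} L. Ambrosio and G. Stefani. Heat and entropy flows in Carnot groups. {\it Rev. Mat. Iberoam.} 36, 2020.
\bibitem{Ba} Z. Badreddine. Mass transportation on sub-Riemannian structures of rank two in dimension four. arXiv:1706.07308.
\bibitem{BR} Z. Badreddine and L. Rifford. Measure contraction properties for two-step analytic sub-Riemannian structures and Lipschitz Carnot groups. {\it Ann. Inst. Fourier} 70, 2020.
\bibitem{BaRi} D. Barilari and L. Rizzi. Sub-Riemannian interpolation inequalities. {\it Invent. Math.} 215, 2019.
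\bibitem{BS} M. Beiglb\"ock and W. Schachermayer. Duality for Borel measurable cost functions. {\it Trans. Amer. Math. Soc.} 363, 2011.
\bibitem{BB} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge-Kantorovich mass transfer problem. {\it Numer. Math.} 84, 2000.
\bibitem{BoRi} S. Borza and L. Rizzi. Failure of the measure contraction property via quotients in higher-step sub-Riemannian structures. arXiv:2505.09681.
\bibitem{Br} Y. Brenier. Minimal geodesics on groups of volume-preserving maps and generalized solutions of the Euler equations. {\it Comm. Pure Appl. Math.} 52, 1999.
\bibitem{CH} F. Cavalletti and M. Huesmann. Existence and uniqueness of optimal transport maps. {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 32, 2015.
\bibitem{DL} R. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. {\it Invent. Math.} 98, 1989.
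\bibitem{E} K. Elamvazhuthi. Benamou-Brenier formulation of optimal transport for nonlinear control systems on $\R^d$. arXiv preprint, 2024.
\bibitem{FJ} A. Figalli and N. Juillet. Absolute continuity of Wasserstein geodesics in the Heisenberg group. {\it J. Funct. Anal.} 255, 2008.
\bibitem{FR} A. Figalli and L. Rifford. Mass transportation on sub-Riemannian manifolds. {\it Geom. Funct. Anal.} 20, 2010.
\bibitem{GMST} P. J. Graber, A. R. M\'esz\'aros, F. J. Silva and D. Tonon. The planning problem in mean field games as regularized mass transport. {\it Calc. Var. Partial Differential Equations} 58, 2019.
\bibitem{LRT} A. Lerario, L. Rizzi and D. Tiberio. A sub-Riemannian endpoint map with no regular values. arXiv:2609.05991.
\bibitem{MR} T. Mietton and L. Rizzi. Branching geodesics in sub-Riemannian geometry. {\it Geom. Funct. Anal.} 30, 2020.
\bibitem{Mo} R. Montgomery. Abnormal minimizers. {\it SIAM J. Control Optim.} 32, 1994.
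\bibitem{Mu} O. M\"uller. A note on closed isometric embeddings. {\it J. Math. Anal. Appl.} 349, 2009.
\bibitem{NSW} A. Nagel, E. M. Stein and S. Wainger. Balls and metrics defined by vector fields I. {\it Acta Math.} 155, 1985.
\bibitem{Sa1} F. Santambrogio. {\it Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
\bibitem{Sa2} F. Santambrogio. Regularity via duality in calculus of variations and degenerate elliptic PDEs. {\it J. Math. Anal. Appl.} 457, 2018.
\end{thebibliography}

\end{document}
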